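# Optimizing Age of Information with Time-Varying Correlation: Scheduling from a Simulator at the Threshold (e+1)/(e−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted-sum Age of Information (AoI) for correlated sources whose correlation matrix changes over time. The matrices may follow any stochastic process that the scheduler cannot influence. We assume that each matrix is revealed by the end of its time-slot, and that the scheduler can simulate the future of the process given its past. We do not assume stationarity, mixing, or any limit on the speed of change.

First, we show that randomized policies that never observe the ages come within a factor $\kappa_1=(e+1)/(e-1)\approx 2.164$ of the optimal causal policy, and that this factor is sharp. Then, for every fixed $\varepsilon>0$, we design a layered max-weight policy that achieves the factor $(1+\varepsilon)\kappa_1$ in time polynomial in the number of sources and the horizon. If every source always has information about itself, the work per slot is independent of the horizon. Next, we prove that beating $\kappa_1$ is NP-hard, even when the system switches periodically between two known matrices. So the factor of two known for fixed correlation cannot be attained efficiently under mobility, unless NP = RP. Finally, all of these results extend to non-decreasing age costs of polynomial degree $d$, with an explicit sharp constant $\kappa_d$.

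## 1 Introduction

A monitor that tracks many sources over a shared channel must keep deciding which one to hear from. Age of Information (AoI), the time since the freshest delivered update was generated, is a standard measure of how well it does so [2]. For independent sources with fixed channel statistics, simple randomized and max-weight policies are within constant factors of optimal [3, 4].

Tripathi and Modiano [1] extended this theory to correlated sources. In their model, an update from source $j$ also refreshes source $i$ with probability $p_{ji}$. For a fixed matrix $\mathbf P=(p_{ji})$, they give efficient policies within a factor of two of optimal. They also observe that in vehicular and robotic networks the matrix changes as the sources move. For this case they simulate two heuristics, one that estimates the current matrix and one that is told it. They leave guarantees for changing matrices, and for more general age costs, as open directions.

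Even a scheduler that sees the matrices and knows how the sources move faces a hard problem. It may need to refresh a group of sources early because they are about to separate. Whether it should do so depends on what else will compete for the channel later. Dynamic programming must track all the ages together with the joint state of the mobile nodes. Averaging the matrix over time discards the timing of the opportunities.

In this work we determine the best approximation factor that an efficient scheduler can achieve for this problem. In Sec. 2, we let the matrices follow an arbitrary exogenous process that the scheduler can observe and simulate. In Sec. 3.1, we show that a convex surrogate approximates the optimal cost within $(e+1)/(e-1)$. In Sec. 3.2, we minimize this surrogate over causal policies, to any fixed relative accuracy, in polynomial time. In Sec. 4, we show that the constant is sharp in two senses. It is exactly the worst-case value of observing the ages, and improving on it is NP-hard. We treat polynomial age costs throughout.

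Several works have studied correlation beyond [1]. In [5], the authors relate the estimation error of correlated Wiener processes to weighted AoI. In [6], the authors consider inference penalties that depend jointly on all the ages. Both assume a dependence structure that does not change. A factor of two for memoryless schedules also appears in the related problem of repeatedly running fixed subset tests [7].

Other works consider changing channels and uncorrelated sources. In [4], the authors obtain a factor of four for i.i.d. channel states that are observed before each decision. For adversarial channels, [8] gives an $O(N^2)$ competitive ratio for $N$ users. With current channel information, [9] obtains ratios $2$ and $8/3$ for two and three users. In [10], the authors bound regret for unknown channels under a budget on total variation. The benchmarks and information assumptions in [8–10] differ from ours.

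Our algorithm borrows three ideas. The first is to evaluate a few iterations of a first-order method recursively, by simulation, along the history that actually occurs. This is due to Cetin, Chen and Goldberg [11] and Zhang and Jaillet [12]. The second is to build a solution from layers of sequential greedy choices, as in submodular assignment [13]. The third is the analysis of greedy online load balancing [14], which we adapt for our starting point. Each iteration multiplies the simulation cost by a polynomial, so the main task is to make the number of iterations independent of the network size, the horizon and the size of the ages. Our hardness proof starts from the coverage instances of Feige [15, 16].

We are not aware of an earlier published constant-factor guarantee for general time-varying correlation, or of an exact approximation threshold for it.

## 2 System Model

There are $N$ sources and a base station. Time is slotted, and at most one source transmits in each slot.

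The *environment* is a stochastic process $\omega=(\omega_1,\omega_2,\dots)$ on a standard Borel space. It may describe positions, velocities, obstacles or fading. Its law is arbitrary, but it is not affected by scheduling decisions. The scheduler sees $\omega_{\le t}=(\omega_1,\dots,\omega_t)$ before deciding in slot $t$.

The correlation matrix $\mathbf P(t)\in[0,1]^{N\times N}$ is a function of $\omega_{\le t+1}$. Thus it is known by the end of slot $t$, and it may or may not be known before the decision. Given $\omega$, the variables $X_{ji}(t)\sim \mathrm{Bern}(p_{ji}(t))$ are independent. Source $i$ is *refreshed* in slot $t$ if the scheduled source $j$ has $X_{ji}(t)=1$.

A constant matrix gives the model of [1]. Diagonal matrices give uncorrelated sources whose channels may be arbitrarily dependent across links and over time.

A *policy* chooses the source in slot $t$ using $\omega_{\le t}$, the outcomes of earlier slots, and private randomness. We call it *feedback-free* if it does not use the earlier outcomes.

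### 2.1 Age of Information

The age of source $i$ starts at $A_i(1)=1$ and evolves as
$$
A_i(t+1)=\begin{cases}1,&\text{if $i$ is refreshed in slot $t$},\\ A_i(t)+1,&\text{otherwise.}\end{cases}
$$

Source $i$ incurs the cost $f_i(A_i(t))>0$ at time $t$. We fix a rational $d>0$ and assume that every cost has *degree $d$*:
$$
f_i(a)\text{ is non-decreasing},\qquad f_i(a)/a^d\text{ is non-increasing}\qquad(a=1,2,\dots).
\tag{1}
$$
Weighted AoI, $f_i(a)=w_ia$, has degree one. So does every positive non-decreasing concave cost with $f_i(0)=0$. We set $f_i(0)=0$ and define
$$
\Phi_i(n)\triangleq\sum_{a=1}^n f_i(a),\qquad W\triangleq\sum_{i=1}^N f_i(1).
$$

### 2.2 Goal

The cost of a policy $\pi$ over a horizon $T$, and the optimal cost, are
$$
J_T(\pi)\triangleq\mathbb E\sum_{t=1}^T\sum_{i=1}^N f_i(A_i(t)),\qquad \mathrm{OPT}_T\triangleq\inf_\pi J_T(\pi).
$$
The infimum includes policies that know the law of $\omega$, use feedback, and have unlimited computing power. The long-run average cost of $\pi$ is $\limsup_T J_T(\pi)/T$.

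Our scheduler accesses the law of $\omega$ only through a *simulator*. Given a real or simulated history $\omega_{\le t}$, the simulator draws $\omega_{t+1}$ from its conditional law and returns it along with $\mathbf P(t)$. Running time counts simulator calls, cost evaluations and arithmetic operations, including exponentials.

The constant in all our results is $\kappa_d\triangleq\kappa_d(1/e)$, where
$$
\kappa_d(q)\triangleq(1-q)^2\sum_{m=1}^\infty m^{d+1}q^{m-1},\qquad 0<q<1.
\tag{2}
$$
In particular, $\kappa_1=(e+1)/(e-1)\approx2.164$ and $\kappa_2\approx 6.524$.

## 3 Scheduling Policies

We first reduce the problem to a convex one using randomized policies. We then solve the convex problem with a sequence of max-weight rules.

### 3.1 Randomized Policies

A *plan* $x$ is a sequence of vectors $x(t)\in\mathbb R_+^N$, where $x(t)$ depends only on $\omega_{\le t}$ and private randomness. It is *feasible* if $\sum_jx_j(t)\le1$ for all $t$. A feasible plan defines a feedback-free policy $\pi^x$. This policy schedules $j$ with probability $x_j(t)$, using a fresh coin in each slot, and idles with the remaining probability.

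An *interval* is a triple $I=(i,s,t)$ with $1\le s\le t\le T$. It belongs to source $i$ and contains the slots $s,\dots,t-1$. Its *weight*, and its *exposure* under a plan $x$, are
$$
c_I\triangleq f_i(t-s+1)-f_i(t-s)\ge0,\qquad
\Lambda_I(x)\triangleq\sum_{u=s}^{t-1}\sum_{j=1}^N x_j(u)p_{ji}(u).
$$
Source $i$ is not refreshed during $I$ exactly when $A_i(t)>t-s$. Therefore
$$
\sum_{t=1}^T\sum_{i=1}^N f_i(A_i(t))=\sum_I c_I\,\mathbf 1\{\text{$i$ is not refreshed during $I$}\}.
\tag{3}
$$
We will also use the following fact: the intervals of source $i$ with both $s$ and $t$ in a given run of $n$ consecutive times have total weight $\Phi_i(n)$.

Define
$$
L(x)\triangleq\mathbb E\sum_Ic_I\,(1-\Lambda_I(x))^+,\qquad
F(x)\triangleq\mathbb E\sum_Ic_I\,e^{-\Lambda_I(x)}.
$$
The intervals with $s=t$ have zero exposure, so $WT\le L(x)\le F(x)$.

**Lemma 1.** *Every feasible plan $x$ satisfies $J_T(\pi^x)\le F(x)$. For every policy $\pi$, there is a feasible plan $x$ with $L(x)\le J_T(\pi)$ for all $T$.*

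*Proof.* Given $\omega$ and the values of the plan, the policy $\pi^x$ refreshes $i$ independently across slots. The first claim follows from (3) and $1-y\le e^{-y}$.

For the second, let $x_j(t)=\mathbb P(\pi\text{ schedules }j\text{ in slot }t\mid\omega)$. This is a function of $\omega_{\le t}$, because that history determines $\mathbf P(1),\dots,\mathbf P(t-1)$. Given $\omega$, the decision in slot $t$ is independent of the variables $X_{ji}(t)$. So the conditional expected number of refreshes during $I$ is $\Lambda_I(x)$, and the conditional probability of none is at least $(1-\Lambda_I(x))^+$. Now use (3). ∎

For a single interval, $e^{-\Lambda}$ can be positive while $(1-\Lambda)^+$ is zero. The next theorem shows that the sums over all intervals are nevertheless comparable, however irregularly the exposure accumulates.

**Theorem 1.** *For any exogenous environment as in Sec. 2, costs of degree $d$, and horizon $T$, every plan satisfies $F(x)\le\kappa_dL(x)$. Consequently,*
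$$
\mathrm{OPT}_T\le\inf_{x\text{ feasible}}J_T(\pi^x)\le\inf_{x\text{ feasible}}F(x)\le\kappa_d\,\mathrm{OPT}_T .
$$

*Proof.* See Appendix A.

The function $F$ is convex. If the matrices are known in advance, minimizing it is a convex program in $NT$ variables. In a random environment, however, a plan has one vector for every possible history, so the program is too large to write down.

### 3.2 Layered Max-Weight Policy

Our policy has a window $H$, a step size $\eta$, a depth $K$ and a sample size $M$. Internally, it replaces each cost by the capped cost $f_i(\min\{a,H\})$, which still has degree $d$. In this subsection, $c_I$ and $\Phi_i$ refer to the capped costs. Thus $c_I=0$ whenever $t-s\ge H$.

There are layers $k=0,\dots,K$. In each slot $u$, layer $k$ selects one source, recorded as a unit vector $v^k(u)$. The selections define the plans
$$
z^0=v^0,\qquad z^k=(1-\eta)\,(z^{k-1}+\eta v^k).
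\tag{4}
$$
All of them are feasible, since $(1-\eta)(1+\eta)\le1$.

Layer $0$ is myopic. It keeps the virtual ages
$$
b_i(u)\triangleq\min\Big\{H,\ \#\{s\in\{1,\dots,u\}:\Lambda_{(i,s,u)}(z^0)<1\}\Big\}
$$
and gives source $j$ the score
$$
g^0_j(u)\triangleq\sum_{i=1}^N p_{ji}(u)\,\Phi_i(b_i(u)).
\tag{5}
$$

For $k\ge1$, let $v^k_{<u}$ agree with $v^k$ before slot $u$ and vanish from slot $u$ onward. Layer $k$ uses the score
$$
g^k_j(u)\triangleq\sum_{I=(i,s,t):\ s\le u<t}c_I\,p_{ji}(u)\,
\exp\!\big(-\Lambda_I(z^{k-1}+\eta v^k_{<u})\big).
\tag{6}
$$
This score involves the past of layer $k$ and the future of the layers below it. Including its own past stops a layer from repeatedly serving a need that it has already met.

Scores are estimated by *rollouts*. A rollout for layer $k$ simulates the environment for $H$ slots from the current history. Along the simulated path it continues layers $0,\dots,k-1$, recursively and with fresh randomness. It then evaluates (5) or (6).

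> **Algorithm 1: Layered Max-Weight, in slot $u$**
>
> 1. Observe $\omega_u$.
> 2. For $k=0,\dots,K$:
>    - Average the scores $g^k_j(u)$ over $M$ independent rollouts.
>    - Let $v^k(u)$ select a source with the largest average.
>    - Compute $z^k(u)$ from (4).
> 3. Draw the transmitting source according to $z^K(u)$.

We use two versions. The *finite-horizon version* knows $T$, takes $H=T$, and restricts (6) to $t\le T$. The *horizon-free version* drops this restriction. In step 3 it draws from $(1-\eta)z^K(u)+\frac\eta N\mathbf 1$.

For linear costs, ignoring the cap, (6) factors as $\sum_iw_ip_{ji}(u)a_i(u)h_i(u)$. Here $a_i(u)$ is a smoothed age, and $h_i(u)$ is a smoothed time until the next refresh. For a constant refresh rate $r_i\ll1$ we have $h_i\approx1/r_i$, which gives the form of the max-weight rule in [1].

The following is our main result.

**Theorem 2.** *Fix $d$ and $\varepsilon\in(0,1]$. Consider costs of degree $d$ and any exogenous environment as in Sec. 2, given by a simulator. With $K=O_d(\varepsilon^{-1}\log(2/\varepsilon))$ and suitable parameters, Algorithm 1 is a feedback-free policy $\pi^{lmw}$ satisfying*
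$$
J_T(\pi^{lmw})\le(1+\varepsilon)\inf_{x\text{ feasible}}F(x)\le(1+\varepsilon)\,\kappa_d\,\mathrm{OPT}_T
\tag{7}
$$
*in each of the following cases.*

*(a) The horizon $T$ is given. The finite-horizon version runs in time $(2NT/\varepsilon)^{O_d(K)}$.*

*(b) There is a known $p_0>0$ such that $\max_jp_{ji}(t)\ge p_0$ for all $i$ and $t$. The horizon-free version uses time $(2N/(p_0\varepsilon))^{O_d(K)}$ per slot. It satisfies (7) for all $T\ge T_0$, where $T_0=(2N/(p_0\varepsilon))^{O_d(1)}$. In particular, its long-run average cost is within a factor $(1+\varepsilon)\kappa_d$ of optimal.*

*Proof.* See Appendix B.

The standard assumption $p_{ii}(t)=1$ gives case (b) with $p_0=1$. The operation counts do not depend on the weights, on the number of environment states, or on how the environment mixes.

The first inequality in (7) gives a better factor on easier instances. Suppose that $\mathbf P$ is constant and the costs are linear, and let $r_i$ be the refresh rates of the best stationary randomized policy. The corresponding constant plan has
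$$
F/T\le\sum_i\frac{w_i}{1-e^{-r_i}}\le\sum_iw_i\Big(1+\frac1{r_i}\Big).
$$
By the lower bound in [1, Appendix C], this is at most twice the optimal average AoI. So on static instances the same algorithm achieves the long-run factor $2(1+\varepsilon)$.

## 4 Lower Bounds

Both of our lower bounds use environments in which opportunities come in short bursts. Throughout this section $f_i(a)=a^d$, and we write $\Phi$ for $\Phi_i$.

Divide a horizon $T=\beta D$ into $\beta$ periods of length $D=Rk$, where $\beta,R,k$ are positive integers. The first $k$ slots of each period are *active* and the others are *quiet*. Refreshing every source in every period costs about
$$
V\triangleq\beta N\Phi(D).
$$
The next lemma computes the cost of missing a fraction $e^{-m}$ of the sources over every $m$ consecutive bursts.

**Lemma 2.** *For every $\varepsilon>0$ there are $m_0,R_0,\beta_0$ and $\delta>0$, depending only on $d$ and $\varepsilon$, with the following property. Let $R\ge R_0$, $\beta\ge\beta_0$ and $k\ge1$. Suppose that whenever $s\le t$ are quiet and their periods are $m\le m_0$ apart, at least $(e^{-m}-\delta)N$ sources are not refreshed in slots $s,\dots,t-1$. Then the total cost is at least $(\kappa_d-\varepsilon)V$. If the hypothesis holds in expectation, so does the conclusion.*

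*Proof.* See Appendix C.

### 4.1 The Value of Feedback

Theorem 1 shows that observing the ages improves the cost by a factor of at most $\kappa_d$. This cannot be improved, even for uncorrelated sources with unreliable channels.

**Theorem 3.** *For every $\varepsilon>0$, there is an instance with costs $a^d$, a finite horizon, and known periodic diagonal matrices on which every feedback-free policy costs at least $(\kappa_d-\varepsilon)\mathrm{OPT}_T$.*

*Proof.* See Appendix D.

### 4.2 Computational Hardness

With correlation, the same constant is a barrier for all efficient policies, including those that use feedback and know the whole future.

**Theorem 4.** *Fix $d$ and $0<\varepsilon<\kappa_d-1$. For costs $a^d$, it is NP-hard to approximate the optimal cost within a factor $\kappa_d-\varepsilon$. This holds both for horizons polynomial in $N$ and for the long-run average. It holds even if $\mathbf P(t)$ is known and periodic and takes only two values: the identity, and a $0$–$1$ matrix with unit diagonal.*

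*Moreover, unless NP = RP, no polynomial-time scheduler achieves the factor $\kappa_d-\varepsilon$ in the setting of Theorem 2(a), or in the setting of Theorem 2(b) with polynomial $T_0$.*

*Proof.* See Appendix E.

Theorems 2 and 4 identify $\kappa_d$ as the approximation threshold. For weighted AoI we have $\kappa_1>2$. Time variation therefore makes the problem strictly harder to approximate than the static problem of [1]. Once periodic switching is allowed, however, arbitrary randomness and memory in the environment do not raise the threshold further.

## 5 Conclusion

We found the polynomial-time approximation threshold for scheduling correlated sources in an exogenous environment that can be observed and simulated. It is $(e+1)/(e-1)$ for weighted AoI and $\kappa_d$ for age costs of degree $d$. The same constant is the worst-case value of feedback.

Two limitations remain. First, the exponent of the running time grows as $\varepsilon$ shrinks, so Algorithm 1 with our parameters is not a practical scheduler. Second, we require each matrix to be revealed by the end of its slot. Our results do not cover the setting of the EMA-max-weight heuristic in [1], where the scheduler learns about the matrix only from its own transmissions.

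## References

[1] V. Tripathi and E. Modiano. Optimizing age of information with correlated sources. *ACM MobiHoc*, 2022. arXiv:2208.01738.

[2] S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? *IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Trans. Networking*, 2018.

[4] R. Talak, S. Karaman, and E. Modiano. Optimizing age of information in wireless networks with perfect channel state information. arXiv:1803.06471, 2018.

[5] R. V. Ramakanth, V. Tripathi, and E. Modiano. Monitoring correlated sources: AoI-based scheduling is nearly optimal. *IEEE Trans. Mobile Computing*, 2025.

[6] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton. AoI-based scheduling of correlated sources for timely inference. *IEEE Trans. Networking*, 2026.

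[7] E. Cohen, H. Kaplan, and Y. Mansour. Scheduling subset tests: One-time, continuous, and how they relate. *APPROX*, 2013.

[8] S. Banerjee, R. Bhattacharjee, and A. Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. arXiv:2001.05471, 2020.

[9] A. Mandal, R. Bhattacharjee, and A. Sinha. Optimizing age-of-information in adversarial environments with channel state information. arXiv:2109.12353, 2021.

[10] X. Wang, J. Zhang, X. Cheng, and Y. Zhao. Regret for age-of-information scheduling under non-stationary channels. arXiv:2611.39560, 2026.

[11] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[12] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

[13] M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. *NIPS*, 2009.

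[14] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. *IEEE FOCS*, 1995.

[15] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[16] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[17] T. Ezra, M. Feldman, and M. Schlesinger. On the (in)approximability of combinatorial contracts. *ITCS*, 2024.

## Appendix A: Proof of Theorem 1

We first bound the effect of requiring $m$ units of exposure instead of one.

**Lemma 3.** *For every plan $x$ and every integer $m\ge1$,*
$$
\mathbb E\sum_Ic_I\,(m-\Lambda_I(x))^+\le m^{d+1}L(x).
$$

*Proof.* Fix a source $i$ and a sample path, and drop the index $i$ from $f$ and $\Phi$. Let $\lambda_t=\Lambda_{(i,1,t)}(x)$. This sequence is non-decreasing, and $\Lambda_{(i,s,t)}(x)=\lambda_t-\lambda_s$.

For $\theta\in\mathbb R$, let
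$$
n_m(\theta)=\#\{t\in\{1,\dots,T\}:\lambda_t\in[\theta,\theta+m)\}.
$$
The times counted are consecutive, so the intervals with both endpoints among them have total weight $\Phi(n_m(\theta))$. For a given $s\le t$, the set of $\theta$ for which both times are counted has length $(m-(\lambda_t-\lambda_s))^+$. Hence
$$
\sum_{s\le t}c_{(i,s,t)}\big(m-\Lambda_{(i,s,t)}(x)\big)^+=\int_{\mathbb R}\Phi(n_m(\theta))\,d\theta.
\tag{8}
$$

By (1),
$$
\Phi(mn)\le m\sum_{a=1}^nf(ma)\le m^{d+1}\Phi(n).
$$
Also, $\Phi$ is convex on the non-negative integers, because $f$ is non-decreasing. Since $n_m(\theta)=\sum_{r=0}^{m-1}n_1(\theta+r)$, we get
$$
\Phi(n_m(\theta))\le\frac1m\sum_{r=0}^{m-1}\Phi\big(m\,n_1(\theta+r)\big)\le m^d\sum_{r=0}^{m-1}\Phi\big(n_1(\theta+r)\big).
$$
Integrate over $\theta$ and apply (8) to both sides. Then sum over sources and take expectations. ∎

For $0<q<1$ and $\lambda\ge0$,
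$$
q^\lambda\le(1-q)^2\sum_{m\ge1}q^{m-1}(m-\lambda)^+.
$$
Indeed, at an integer $\lambda=n$ the right side equals $(1-q)^2q^n\sum_{r\ge1}rq^{r-1}=q^n$. Between consecutive integers the right side is linear and the left side is convex. Applying Lemma 3 term by term gives
$$
\mathbb E\sum_Ic_I\,q^{\Lambda_I(x)}\le\kappa_d(q)\,L(x).
\tag{9}
$$
With $q=1/e$, this is $F(x)\le\kappa_dL(x)$. The remaining inequalities follow from Lemma 1. ∎

## Appendix B: Proof of Theorem 2

Fix a feasible comparison plan $x^*$. By Jensen's inequality, averaging over its private randomness does not increase $F$. So we may assume that $x^*(u)$ is a function of $\omega_{\le u}$.

Define the constants
$$
\Gamma=\kappa_d(e^{-1/4})\ge1,\qquad \mu=\lceil6(d+1)2^d\rceil,\qquad C_0=\kappa_d\,2^{d+1}(\mu+1)^{d+1},
$$
which depend only on $d$. Choose
$$
\eta=\frac{\varepsilon}{45\Gamma},\qquad K=\Big\lceil\frac4\eta\ln\frac{C_0}\eta\Big\rceil,\qquad M=\Big\lceil\frac{4NH^{2d+2}}{\eta^2}\Big\rceil.
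$$

In case (a), $H=T$. In case (b), put $\gamma=\eta p_0/N$ and let $H$ be the least positive integer with
$$
\sum_{\ell\ge H}(\ell+1)^de^{-\gamma\ell}\le\eta.
\tag{10}
$$
Then $H=O_d(\gamma^{-1}\log\gamma^{-1})$. In this case we assume $T\ge T_0\triangleq\lceil H^{d+2}/\eta\rceil$.

In Steps 1–4, the symbols $f_i,\Phi_i,c_I,L,F$ refer to the capped costs. We write $F^*=F(x^*)$. Sums over $u$ range over $1\le u<T$.

### Step 1: Each layer scores almost as well as the comparison plan

We claim that for every layer $k$, with the scores (6) restricted to $t\le T$,
$$
\mathbb E\sum_uv^k(u)\cdot g^k(u)\ \ge\ \mathbb E\sum_ux^*(u)\cdot g^k(u)-2\eta WT.
\tag{11}
$$

All scores lie in $[0,WH^{d+1}]$. For (5), this holds because $\Phi_i(H)\le H^{d+1}f_i(1)$. For (6), each source has at most $\ell$ intervals of length $\ell$ that contain slot $u$. The total weight of these intervals over all $\ell<H$ is at most $Hf_i(H)\le H^{d+1}f_i(1)$.

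Consider the scores used by the algorithm. Let $\mathcal G$ contain $\omega_{\le u}$, all the algorithm's randomness before slot $u$, and the randomness of the layers below $k$ in slot $u$. Given $\mathcal G$, the vector $g^k(u)$ depends only on the future environment and the future randomness of those lower layers. The lower layers never use the selections of layer $k$ or the actual transmissions. Therefore, given $\mathcal G$, the $M$ rollout scores and the true score vector are independent and identically distributed.

Let $\bar g=\mathbb E[g^k(u)\mid\mathcal G]$, and let $\hat g$ be the rollout average. Bounding the maximum error by the Euclidean norm gives
$$
\mathbb E\big[\max_j|\hat g_j-\bar g_j|\ \big|\ \mathcal G\big]\le WH^{d+1}\sqrt{N/M}\le\eta W/2.
$$
The selection $v^k(u)$ maximizes $\hat g$ and is conditionally independent of $g^k(u)$. Hence
$$
\mathbb E[v^k(u)\cdot g^k(u)\mid\mathcal G]\ge\max_j\bar g_j-\eta W\ge\mathbb E[x^*(u)\cdot g^k(u)\mid\mathcal G]-\eta W.
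$$
The last step uses that $x^*(u)$ is feasible and $\mathcal G$-measurable. Summing over $u$ proves (11) in case (a).

In case (b), the restriction $t\le T$ changes the scores only in the last $H$ slots. These slots lose at most $WH^{d+2}\le\eta WT$ in total, so (11) holds again.

### Step 2: Layer 0 is within a constant factor

We show that
$$
F(z^0)\le C_0F^*.
\tag{12}
$$
Write $y_i(u)=\sum_jz^0_j(u)p_{ji}(u)$ and $y_i^*(u)=\sum_jx^*_j(u)p_{ji}(u)$. Define
$$
B\triangleq\mathbb E\sum_i\sum_{t=1}^Tf_i(b_i(t))=\mathbb E\sum_Ic_I\mathbf 1\{\Lambda_I(z^0)<1\}.
$$
Then $B\ge L(z^0)\ge WT$.

The quantity $\Phi_i(b_i(u))$ is the total weight of the intervals $(i,s,t)$ with $u-b_i(u)<s\le t\le u$. Each of these has $\Lambda_{(i,s,t)}(z^0)\le\Lambda_{(i,s,u)}(z^0)<1$. For a fixed $s$, the sum of $y_i(u)$ over all $u\ge s$ with $\Lambda_{(i,s,u)}(z^0)<1$ is less than $2$, because $y_i(u)\le1$. Exchanging the order of summation gives
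$$
\mathbb E\sum_{i,u}y_i(u)\Phi_i(b_i(u))\le2B.
$$
By (11) with $k=0$,
$$
\mathbb E\sum_{i,u}y^*_i(u)\Phi_i(b_i(u))\le2B+2\eta WT\le3B.
\tag{13}
$$

Next, let $r_i(t)=\#\{s\in\{1,\dots,t\}:\Lambda_{(i,s,t)}(x^*)<\mu\}$. Since $\mathbf 1\{\lambda<\mu\}\le(\mu+1-\lambda)^+$, Lemma 3 gives
$$
\mathbb E\sum_{i,t}f_i(r_i(t))\le(\mu+1)^{d+1}L(x^*).
\tag{14}
$$
For each $i$ and $t$, we bound $f_i(b_i(t))$ in one of two ways.

**Case 1:** $r_i(t)\ge b_i(t)/2$. Then (1) gives $f_i(b_i(t))\le2^df_i(r_i(t))$.

**Case 2:** $r_i(t)<b_i(t)/2$. Then $t-r_i(t)\ge1$, and by the definition of $r_i(t)$,
$$
\sum_{u=t-r_i(t)}^{t-1}y_i^*(u)\ge\mu.
$$
A virtual age grows by at most one per slot. So every $u$ in this sum satisfies
$$
b_i(u)\ge b_i(t)-(t-u)>b_i(t)/2>t-u.
$$
In particular $f_i(b_i(t))\le2^df_i(b_i(u))$ for these $u$. It follows that
$$
f_i(b_i(t))\le\frac{2^d}\mu\sum_{u:\ 0<t-u<b_i(u)}y_i^*(u)f_i(b_i(u)).
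$$

When we sum over $t$, each slot $u$ appears in this bound at most $b_i(u)$ times. Moreover, (1) implies
$$
\Phi_i(b)\ge f_i(b)\sum_{a=1}^b(a/b)^d\ge\frac{b\,f_i(b)}{d+1}.
$$
Adding the two cases and using (13) and (14), we obtain
$$
B\le2^d(\mu+1)^{d+1}L(x^*)+\frac{3(d+1)2^d}\mu B\le2^d(\mu+1)^{d+1}F^*+\frac B2.
$$
Theorem 1 gives $F(z^0)\le\kappa_dL(z^0)\le\kappa_dB$, and (12) follows.

### Step 3: The cost of shrinking a plan

For any plan $x$, feasible or not, define
$$
Q(x)\triangleq\mathbb E\sum_Ic_I\,\Lambda_I(x)\,e^{-\Lambda_I(x)}.
$$
For $\lambda\ge0$, we have $\lambda e^{-\lambda}\le e^{-\lambda/4}$ and $\frac12\lambda^2e^{-\lambda/2}\le5e^{-\lambda/4}$. Since $\eta\le1/2$, Taylor's theorem gives
$$
e^{-(1-\eta)\lambda}\le e^{-\lambda}+\eta\lambda e^{-\lambda}+5\eta^2e^{-\lambda/4}.
$$
By (9), $\mathbb E\sum_Ic_Ie^{-\Lambda_I(x)/4}\le\Gamma L(x)\le\Gamma F(x)$. Therefore
$$
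Q(x)\le\Gamma F(x)
\tag{15}
$$
and
$$
F((1-\eta)x)\le F(x)+\eta Q(x)+5\Gamma\eta^2F(x)\le(1+6\Gamma\eta)F(x).
\tag{16}
$$

### Step 4: Each further layer contracts the gap

Fix $k\ge1$ and let $x=z^{k-1}+\eta v^k$, so that $z^k=(1-\eta)x$.

Pass from $z^{k-1}$ to $x$ one slot at a time, in increasing order. Suppose that layer $k$ selects $j$ in slot $u$. Then each interval $I=(i,s,t)$ that contains $u$ has its term multiplied by $e^{-\eta p_{ji}(u)}$. For $p\in[0,1]$ we have $1-e^{-\eta p}\ge\eta(1-\eta)p$. By the definition (6),
$$
F(z^{k-1})-F(x)\ge\eta(1-\eta)\,\mathbb E\sum_uv^k(u)\cdot g^k(u).
\tag{17}
$$

Since $z^{k-1}+\eta v^k_{<u}\le x$ coordinatewise,
$$
\mathbb E\sum_ux^*(u)\cdot g^k(u)\ge\mathbb E\sum_Ic_I\,\Lambda_I(x^*)\,e^{-\Lambda_I(x)}\ge Q(x)+F(x)-F^*.
\tag{18}
$$
The last step is the tangent inequality $e^{-\lambda^*}\ge e^{-\lambda}-(\lambda^*-\lambda)e^{-\lambda}$.

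Combine (17), (11) and (18), and then use (15) and $WT\le F(x)$:
$$
\begin{aligned}
F(z^{k-1})-F(x)&\ge\eta(1-\eta)\big(Q(x)+F(x)-F^*-2\eta WT\big)\\
&\ge\eta\big(Q(x)+F(x)-F^*\big)-(\Gamma+3)\eta^2F(x).
\end{aligned}
$$
Substituting this into the first inequality of (16) cancels the term $\eta Q(x)$. Since $6\Gamma+3\le9\Gamma$, we get
$$
F(z^k)\le F(z^{k-1})+\eta F^*-\eta(1-9\Gamma\eta)F(x).
$$
The second inequality of (16) gives $F(x)\ge(1-6\Gamma\eta)F(z^k)$. With $\rho=1-15\Gamma\eta\ge1/2$, we conclude that
$$
(1+\eta\rho)F(z^k)\le F(z^{k-1})+\eta F^*.
$$
Equivalently,
$$
F(z^k)-\frac{F^*}\rho\le\frac1{1+\eta\rho}\Big(F(z^{k-1})-\frac{F^*}\rho\Big).
$$
Iterating, and using (12) and $1+\eta\rho\ge e^{\eta/4}$, we obtain
$$
F(z^K)\le\frac{F^*}\rho+e^{-\eta K/4}C_0F^*\le(1+31\Gamma\eta)F^*.
\tag{19}
$$

### Step 5: Removing the cap

In case (a) the cap has no effect. Lemma 1 and (19) give $J_T(\pi^{lmw})\le(1+\varepsilon)F(x^*)$.

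In case (b), write $F^{\rm cap}$ for the capped functional and $F$ for the original one. The policy follows the feasible plan $z=(1-\eta)z^K+\frac\eta N\mathbf 1$. Under $z$, an interval of length $\ell$ has exposure at least $\gamma\ell$. Its original weight is at most $(\ell+1)^df_i(1)$. By (10), the intervals of length at least $H$ contribute at most $\eta WT$ to $F(z)$. Shorter intervals have the same weight in both functionals. Using (16), (19), $F^{\rm cap}\le F$ and $WT\le F(x^*)$,
$$
\begin{aligned}
F(z)&\le F^{\rm cap}\big((1-\eta)z^K\big)+\eta WT\\
&\le\big((1+6\Gamma\eta)(1+31\Gamma\eta)+\eta\big)F(x^*)\\
&\le(1+45\Gamma\eta)F(x^*)=(1+\varepsilon)F(x^*).
\end{aligned}
$$
Lemma 1 gives $J_T(\pi^{lmw})\le F(z)$.

In both cases $x^*$ was arbitrary, so the first inequality of (7) follows. The second is Theorem 1. In case (b), dividing by $T$ and letting $T\to\infty$ gives the long-run statement.

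### Step 6: Running time

The layers need the matrices and selections from only the last $H$ slots. Let $\tau_k$ be the work needed to run layers $0,\dots,k$ for one slot. Layer $k$ makes $M$ rollouts, each of which runs the lower layers for at most $H$ slots. Hence
$$
\tau_0\le\mathrm{poly}(N,H,M),\qquad \tau_k\le(MH+1)\tau_{k-1}+\mathrm{poly}(N,H,M,K).
$$
It follows that $\tau_K\le(NH/\eta)^{O_d(K)}$. Substituting the two choices of $H$ gives the stated bounds. ∎

## Appendix C: Proof of Lemma 2

Each period has $G=(R-1)k$ quiet times. Fix one source and two periods that are $m$ apart. Let $E_m$ be the total weight of the intervals whose endpoints $s\le t$ are quiet times in the earlier and the later period, respectively. Then $E_0=\Phi(G)$. For $m\ge1$, inclusion–exclusion on runs of consecutive times gives
$$
E_m=\Phi(mD+G)-2\Phi(mD)+\Phi(mD-G).
$$

We have $n^{d+1}\le(d+1)\Phi(n)\le(n+1)^{d+1}$. So for fixed $m$, as $R\to\infty$, the ratio $E_m/\Phi(D)$ converges uniformly in $k$ to $\Delta_m$, where
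$$
\Delta_0=1,\qquad\Delta_m=(m+1)^{d+1}-2m^{d+1}+(m-1)^{d+1}\quad(m\ge1).
$$
Collecting the coefficient of each $m^{d+1}$,
$$
\sum_{m\ge0}e^{-m}\Delta_m=\sum_{m\ge1}m^{d+1}\big(e^{-(m-1)}-2e^{-m}+e^{-(m+1)}\big)=\kappa_d.
$$

In (3), keep only the intervals above with $m\le m_0$ and with $t$ in one of the last $\beta-m_0$ periods. By the hypothesis, the total cost divided by $V$ is at least
$$
\Big(1-\frac{m_0}\beta\Big)\sum_{m=0}^{m_0}\frac{E_m}{\Phi(D)}\,(e^{-m}-\delta).
$$
Choose $m_0$ so that $\sum_{m\le m_0}e^{-m}\Delta_m>\kappa_d-\varepsilon/2$. Then choose $\delta$ small and $R_0,\beta_0$ large, so that the displayed expression is at least $\kappa_d-\varepsilon$. The argument is linear in the numbers of unrefreshed sources, so it also applies to expectations. ∎

## Appendix D: Proof of Theorem 3

Fix $\varepsilon'>0$ and take the constants of Lemma 2 for $\varepsilon'$. Choose $R\ge R_0$ and $\beta\ge\beta_0$ so large that, for every $k$,
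$$
(\beta+1)\Phi(D+k)\le(1+\varepsilon')\beta\Phi(D).
$$
For a small $p>0$, let $k=\lceil(1+p)N/p\rceil$. Set $\mathbf P(t)=p\mathbf I$ in active slots and $\mathbf P(t)=\mathbf 0$ in quiet slots.

Consider a feedback-free policy and condition on its decisions, which are independent of the variables $X_{ji}(t)$. An interval as in Lemma 2 contains $mk$ active slots. If source $i$ is scheduled in $n_i$ of them, the expected number of unrefreshed sources is
$$
\sum_i(1-p)^{n_i}\ge N(1-p)^{mk/N}\ge N(1-p)^{m(2+1/p)},
$$
where the first step uses convexity. Fix $p$ so small that this is at least $(e^{-m}-\delta)N$ for all $m\le m_0$. By Lemma 2, the policy costs at least $(\kappa_d-\varepsilon')V$.

With feedback, go through the sources in order during each active phase, repeating each one until it succeeds. The phase refreshes every source with probability $\mathbb P(\mathrm{Bin}(k,p)\ge N)$. Since $kp\ge(1+p)N$, this tends to one as $N\to\infty$.

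If all $\beta$ phases succeed, the refreshes of each source split the horizon into at most $\beta+1$ runs of length at most $D+k$. Its cost is then at most $(\beta+1)\Phi(D+k)$. In any case its cost is at most $\Phi(\beta D)\le\beta^{d+1}\Phi(D)$. Since $\beta$ is fixed, $\mathrm{OPT}_T\le(1+2\varepsilon')V$ for large $N$. Taking $\varepsilon'$ small enough proves the theorem. ∎

## Appendix E: Proof of Theorem 4

We use the following known result. It comes from Feige's construction [15], as analyzed for larger numbers of sets in [16]; see also [17].

**Coverage hardness.** *Fix an integer $m_0\ge1$ and $\delta'>0$. Given subsets $S_1,\dots,S_r$ of an $n$-element set and an integer $k\le r$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the subsets cover all the elements.*
- *No: for each $m=1,\dots,m_0$, any collection of at most $mk$ of the subsets leaves at least $(e^{-m}-\delta')n$ elements uncovered.*

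Take $m_0,R_0,\beta_0,\delta$ from Lemma 2 for $\varepsilon/2$, and let $\delta'=\delta/2$. Given a coverage instance, put $D=R_0k$ and
$$
\nu=\big\lceil2\,(r+(m_0+1)D)/\delta\big\rceil.
$$
Create one *set source* for each subset and $\nu$ *element sources* for each element. Then $N=r+n\nu$ is polynomial in the size of the instance.

In quiet slots, $\mathbf P(t)=\mathbf I$. In active slots, set source $j$ refreshes all set sources and all copies of the elements of $S_j$, while an element source refreshes only itself. These are the two matrices in the statement. Let $T=\beta D$ for any integer $\beta\ge\beta_0$.

**Yes instances.** Schedule the $k$ covering sets in the same order in every active phase. Each source is then refreshed at a fixed position of every period, so it costs at most $\Phi(D)$ per period. Thus $\mathrm{OPT}_T\le V$.

**No instances.** Consider any schedule and any interval as in Lemma 2. The interval contains $mk$ active slots and at most $(m_0+1)D$ slots in total. The set sources scheduled in its active slots miss at least $(e^{-m}-\delta/2)n\nu$ element sources. This is also true for $m=0$. Every other transmission refreshes just one source. So the number of unrefreshed sources is at least
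$$
(e^{-m}-\delta/2)N-r-(m_0+1)D\ge(e^{-m}-\delta)N.
$$
By Lemma 2, every schedule costs at least $(\kappa_d-\varepsilon/2)V$.

Both bounds hold for every $\beta\ge\beta_0$, and the bound for Yes instances holds period by period. This proves NP-hardness for polynomial horizons and for the long-run average.

Finally, suppose that a polynomial-time scheduler achieves the factor $\kappa_d-\varepsilon$ in either setting of Theorem 2. Our instances have $p_0=1$ and a trivial simulator. Run the scheduler for a polynomial horizon $T=\beta D$, with $\beta\ge\beta_0$, at which its guarantee applies. Accept if the realized cost is below $(\kappa_d-\varepsilon/2)V$.

A No instance is never accepted. On a Yes instance the expected cost is at most $(\kappa_d-\varepsilon)V$. By Markov's inequality, the instance is accepted with probability at least $\varepsilon/(2\kappa_d)$. Repeating the test a constant number of times places an NP-hard problem in RP, so NP = RP. ∎
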